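# Noisy Prediction Governs the Minimax Error of Gradient-Based Tracking of Quadratics under Arbitrary Gaussian Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately one gradient per step can track the minimizer of a quadratic. The Hessian is fixed but unknown, with eigenvalues in a known interval of ratio $\kappa$. The coordinates of the minimizer are independent copies of a Gaussian sequence with an arbitrary known covariance, and errors are worst-case over the Hessian and the dimension. Let $\sigma_k^2(r)$ be the error of the Kalman predictor that measures this sequence in noise of variance $r\sigma_k^2(r)$, and let $\chi=(\sqrt\kappa-1)^2/(4\sqrt\kappa)$. For every $r>\chi$, an explicit linear algorithm has mean-square error at most $\sigma_k^2(r)/(1-\chi/r)$ at every step. For every $r<\chi$, no algorithm, even a nonlinear and randomized one, brings the time average of its error relative to $\sigma_k^2(r)$ below $1-r/\chi$. We deduce the optimal dimension-free rate for drifts with finitely many modes, and two-sided bounds for stationary drifts with exact or noisy gradients.

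## I. Introduction

An online optimization algorithm sees one gradient of each objective in a sequence and must place its next iterate near the next minimizer. It knows neither where the minimizer is heading nor the curvature that converts a gradient into a distance. With known curvature, tracking is a prediction problem. With a motionless minimizer, it is a static optimization problem. This paper concerns the cost of facing both difficulties together.

Van Scoy and Bianchin [1] studied this cost for quadratics with condition ratio $\kappa$ whose minimizer has $n$ undamped modes. They proved that linear time-invariant (LTI) algorithms of minimal order cannot converge at a rate better than $\rho_{\rm TV}=\big(\frac{\kappa-1}{\kappa+1}\big)^{1/n}$. Their result raises two questions. Is the slowdown a property of the problem, or only of LTI algorithms? And what replaces $n$ when the drift has no finite set of modes?

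We answer both for quadratics with a fixed Hessian in high dimension. Define

$$
q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \chi:=\frac{q^2}{1-q^2}=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}. \tag{1}
$$

Consider a Kalman predictor that measures the drift directly, in noise whose variance is $r$ times its own current error $\sigma_k^2(r)$. We show that gradient-based tracking matches this predictor up to a constant if $r>\chi$, and cannot beat it on average by more than a constant if $r<\chi$. In this sense, a gradient is worth one measurement at signal-to-noise ratio $1/\chi$. Neither the threshold nor the constants depend on the drift.

*Contributions.* Let the coordinates of the minimizer be independent copies of a Gaussian sequence with any known covariance. Let $\mathcal E_k$ be the mean-square error at time $k$, in the worst case over the Hessian and the dimension.

1. Every algorithm satisfies, for all $0<r<\chi$ and all horizons $K$,
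$$
\frac1K\sum_{k<K}\frac{\mathcal E_k}{\sigma_k^2(r)}\ \ge\ 1-\frac r\chi. \tag{2}
$$
2. For every $r>\chi$, an algorithm built from two copies of the predictor satisfies, for all $k$,
$$
\frac{\mathcal E_k}{\sigma_k^2(r)}\ \le\ \Big(1-\frac\chi r\Big)^{-1}. \tag{3}
$$
A variant tolerates additive gradient noise.
3. For any $n$ undamped modes, the optimal dimension-free rate over all algorithms is $q^{1/n}$. For stationary drifts, the limit of $\sigma_k^2(r)$ solves one scalar equation. For example, a flat spectrum on a fraction $\delta$ of the frequencies gives the error floor $q^{(2+o(1))/\delta}$ as $\delta\to0$.

*Related works.* Internal models were used for online quadratic optimization in [2]. Wu, Petersen and Shames [3] obtained the bound $q^{1/n}$ for LTI algorithms and polynomial drifts, and [4] synthesizes LTI algorithms beyond quadratics. Closest to our setting, Casti and Zampieri [5] model the coordinates of the minimizer as independent outputs of a linear stochastic system. They propose Kalman-inspired and $\mathcal H_\infty$ designs, which they present as suboptimal. Tracking errors under a speed limit on the minimizer are bounded in [6]. For static quadratics, lower bounds are classical for deterministic algorithms [7] and recent for randomized ones [8], [9]. We know of no earlier two-sided worst-case bound that holds for every drift covariance.

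Several of our tools have precedents. Reducing adaptive algorithms to Krylov-type ones by a random rotation is the idea of [10], also used in [8]. Our determinant inequality is a matrix form of the Bernstein–Walsh argument [11], and it plays the role of the product of closed-loop roots in [1]. The design rests on Kalman's return-difference equality [12] and extends the link between gain margins and momentum found in [13]. Estimation at a fixed signal-to-noise ratio is classical in feedback communication and control [14], [15].

*Notation:* Time starts at $k=0$. Matrices indexed by time act on vector sequences coordinatewise. We truncate them to times $k<K$, which is consistent for lower triangular matrices. The conjugate transpose of $X$ is $X^*$, and $\operatorname{Im}$ acts entrywise.

## II. Problem Setup

The objectives and their gradients are

$$
f_k(x)=\tfrac12x^\top Ax+b_k^\top x,\qquad \nabla f_k(x)=A(x-x_k^\star),
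$$

where $x\in\mathbb R^d$ and $x_k^\star=-A^{-1}b_k$.

**Assumption 1 (Hessian).** The matrix $A$ is symmetric and unknown. Its spectrum lies in a known interval $[\mu,L]$ with $0<\mu<L$, and $\kappa:=L/\mu$. □

**Assumption 2 (Drift).** The coordinates of $\sqrt d\,x^\star$ are independent copies of a centered Gaussian sequence $c$. Its covariance $\Sigma_{jk}=\mathbb E[c_jc_k]$ is known, and $\Sigma_{kk}>0$ for all $k$. □

We assume no stationarity and no finite-dimensional realization. The models of [1], with Gaussian initial conditions, give covariances of rank $n$.

**Definition 1 (Algorithm and error).** In each dimension $d$, an *algorithm* selects $x_k$ as a measurable function of an independent random seed and the gradients $g_j=\nabla f_j(x_j)$, $j<k$. Its *worst-case error* is

$$
\mathcal E_k:=\sup_d\ \sup_A\ \mathbb E\|x_k-x_k^\star\|^2 .
$$

The *minimax steady-state error* $J$ is the infimum of $\limsup_k\mathcal E_k$ over all algorithms for which every $\mathcal E_k$ is finite. □

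The dimension must be allowed to grow with the horizon, because $d+1$ gradients determine a static quadratic.

**Definition 2 (Prediction benchmark).** Let $r,s\ge0$ with $r+s>0$. Define recursively

$$
\sigma_k^2:=\operatorname{Var}(c_k\mid y_0,\dots,y_{k-1}),\qquad \theta_k:=r\sigma_k^2+s,
$$

where $y_k$ is $c_k$ plus independent centered Gaussian noise of variance $\theta_k$. We denote the result by $\sigma_k^2(r,s)$ and set $\sigma_k^2(r):=\sigma_k^2(r,0)$. □

By induction, all $\sigma_k^2$ and $\theta_k$ are positive. The parameter $s$ is needed only for noisy gradients.

**Example 1.** A constant $c$ of unit variance has $\sigma_k^2(r)=\big(\frac r{1+r}\big)^k$. At $r=\chi$ this equals $q^{2k}$, the accelerated static rate. A random walk with unit increments has $\sigma_{k+1}^2=\frac r{1+r}\sigma_k^2+1$, so $\sigma_k^2(r)\to1+r$. □

**Problem 1.** Given $\kappa$ and $\Sigma$, find how small the errors $\mathcal E_k$ can be, and construct an algorithm that achieves such errors. □

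## III. Preliminaries

Call an algorithm *linear* if $x=Cg$ for a fixed, real, strictly lower triangular matrix $C$. Along an eigenvector of $A$ with eigenvalue $\lambda$, the error is then $x-x^\star=-S_\lambda x^\star$, where

$$
S_\lambda:=(I-\lambda C)^{-1}=\sum_{j<K}\lambda^jC^j .
$$

Assumption 2 is invariant under rotations, so a linear algorithm has

$$
\mathcal E_k=\max_{\lambda\in[\mu,L]}\,[S_\lambda\Sigma S_\lambda^\top]_{kk}. \tag{4}
$$

Write the benchmark predictor as $\mathbb E[c_k\mid y_0,\dots,y_{k-1}]=(Hy)_k$, with $H$ strictly lower triangular. Set

$$
G:=H(I-H)^{-1},\quad P:=\operatorname{diag}(\sigma_k^2),\quad \Theta:=\operatorname{diag}(\theta_k),\quad V:=P+\Theta .
$$

The innovations $(I-H)y$ have covariance $V$, and $(I-H)^{-1}=I+G$. This gives the return-difference equality

$$
\Sigma+\Theta=(I+G)V(I+G)^\top,\qquad\text{so}\qquad \det(\Sigma+\Theta)=\prod_{k<K}(\sigma_k^2+\theta_k). \tag{5}
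$$

The first lemma describes the predictor when its gains are multiplied by a complex number.

**Lemma 1 (Complex gains).** For $\beta\in\mathbb C$, let $X=(I+\beta G)^{-1}$, $Y=XG$, and $W=(2\operatorname{Re}\beta-1)V-|\beta|^2P$. Then, for all $k$,

$$
[X\Sigma X^*]_{kk}+[YWY^*]_{kk}=\sigma_k^2 .
$$

*Proof.* By (5), $\Sigma=GVG^\top+GV+VG^\top+P$. Hence

$$
X\Sigma X^*=YVY^*+YVX^*+XVY^*+XPX^* .
$$

Substitute $X=I-\beta Y$ on the right. Since $Y$ is strictly lower triangular, $YV$, $YP$ and their adjoints have zero diagonal. The remaining terms sum to $P-YWY^*$. ∎

The second lemma shows that, on a randomly rotated problem, an algorithm can only combine past gradients with random directions.

**Lemma 2 (Reduction to spans).** Let $(A,x^\star)$ be a random instance with $d\ge2K$, and let $U$ be an independent Haar orthogonal matrix. Run any algorithm on $(U^\top AU,U^\top x^\star)$, obtaining iterates $\bar x_k$ and gradients $\bar g_k$. Put $x_k=U\bar x_k$ and $g_k=U\bar g_k=A(x_k-x_k^\star)$. The run can be coupled with independent vectors $\xi_k\sim\mathcal N(0,I/d)$, independent of $(A,x^\star)$, so that almost surely

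$$
x_k\in\operatorname{span}\{g_0,\dots,g_{k-1},\xi_0,\dots,\xi_k\},\qquad k<K .
$$

*Proof.* We use a standard property of Haar measure. Suppose $U$ is uniform among the orthogonal extensions of an isometry $\bar{\mathcal V}\to\mathcal V$, and $\bar u\perp\bar{\mathcal V}$ is a fixed unit vector. Then $U\bar u$ is uniform on the unit sphere of $\mathcal V^\perp$. Given $U\bar u$, the matrix $U$ is uniform among the extensions of the enlarged isometry. The same holds for $U^\top$.

Condition on the instance and the seed, and reveal $U$ one direction at a time. Before step $k$, it has been revealed on $\bar{\mathcal V}_k=\operatorname{span}\{\bar x_j,\bar g_j:j<k\}$, with image $\mathcal V_k$. The revealed data determine $\bar x_k$. If $\bar x_k$ has a component normal to $\bar{\mathcal V}_k$, generate the image of that direction as the normalized projection of a fresh vector $\xi_k$ onto $\mathcal V_k^\perp$. This has the required conditional law, and in either case $x_k\in\mathcal V_k+\mathbb R\xi_k$.

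Now $g_k=A(x_k-x_k^\star)$ is determined, and we reveal $\bar g_k=U^\top g_k$ using further independent randomness. By induction, $\mathcal V_{k+1}\subseteq\operatorname{span}\{g_j,\xi_j:j\le k\}$, which proves the claim. ∎

## IV. Bound on the Worst-Case Tracking Error

A single distribution of Hessians is hard for all drifts. Define

$$
\lambda(z):=\tfrac14(\sqrt L+\sqrt\mu)^2(1-qz)(1-q/z).
$$

This function maps the unit circle onto $[\mu,L]$ and vanishes at $z=q$, and $z\lambda(z)$ is a polynomial. Let $\nu$ be the law of $\lambda(z)$ when $z$ has the Poisson density $(1-q^2)/|z-q|^2$ with respect to the uniform law on the circle.

**Theorem 1 (Bound for all algorithms).** Let Assumption 2 hold. Let $0<r<\chi$, $K\ge1$, $0<\varepsilon<1$, and $d\ge16\sqrt\kappa\,K^4\varepsilon^{-3}$. Draw the Hessian independently of the drift, with Haar eigenvectors and independent eigenvalues of law $\nu$. Then every algorithm satisfies, with probability at least $1-\varepsilon$,

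$$
\frac1K\sum_{k<K}\frac{\|x_k-x_k^\star\|^2}{\sigma_k^2(r)}\ \ge\ (1-\varepsilon)\Big(1-\frac r\chi\Big).
$$

In particular, (2) holds.

*Proof.* Factor $\Sigma=FF^\top$ with $F\in\mathbb R^{K\times K}$.

*Step 1: a determinant inequality.* Let $C$ be any real strictly lower triangular matrix, and put $\bar E=\int S_\lambda\Sigma S_\lambda^\top\,d\nu(\lambda)$. We claim that every positive diagonal matrix $T$ satisfies

$$
\det(T+\bar E)\ \ge\ \det(q^2T+\Sigma). \tag{6}
$$

Consider the $K\times2K$ polynomial matrix

$$
N(z)=\big[\,z\,(I-\lambda(z)C)\,T^{1/2}\quad F\,\big].
$$

By the Cauchy–Binet formula, $\det(NN^*)$ is a sum of squared moduli of polynomials. Its logarithm is therefore subharmonic. At $z=q$, we have $NN^*=q^2T+\Sigma$. On the unit circle, $\lambda=\lambda(z)$ is real and

$$
NN^*=(I-\lambda C)\,(T+S_\lambda\Sigma S_\lambda^\top)\,(I-\lambda C)^\top,
$$

where $\det(I-\lambda C)=1$. A subharmonic function lies below its Poisson integral, and $\log\det$ is concave. Thus

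$$
\log\det(q^2T+\Sigma)\le\int\log\det(T+S_\lambda\Sigma S_\lambda^\top)\,d\nu\le\log\det(T+\bar E).
$$

*Step 2: comparison with the benchmark.* Take $T=q^{-2}\Theta$ with $\theta_k=r\sigma_k^2(r)$, and note that $q^{-2}=1+1/\chi$. Apply Hadamard's inequality to the left side of (6), and (5) to the right side. After division by $\prod_k\sigma_k^2$, we get

$$
\prod_{k<K}\Big(r+\frac r\chi+\frac{\bar E_{kk}}{\sigma_k^2}\Big)\ \ge\ (1+r)^K .
$$

The inequality of arithmetic and geometric means now gives, for every $C$,

$$
\frac1K\sum_{k<K}\frac{\bar E_{kk}}{\sigma_k^2}\ \ge\ 1-\frac r\chi. \tag{7}
$$

*Step 3: arbitrary algorithms.* Apply Lemma 2 with $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where the $\lambda_i$ are independent with law $\nu$. The rotated instance has the law stated in the theorem, and rotation preserves errors. On each sample path,

$$
x=Cg+B\xi
$$

for some $K\times K$ matrices $B$ and $C$, with $C$ strictly lower triangular. These matrices may depend on the whole path, so we need an estimate that is uniform in them.

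Write $x^\star=F\zeta$ with independent $\zeta_j\sim\mathcal N(0,I/d)$. Let $u_i\in\mathbb R^{2K}$ collect the $i$th coordinates of the vectors $\sqrt d\,\xi_j$ and $\sqrt d\,\zeta_j$. The $u_i$ are independent standard Gaussian vectors, independent of the $\lambda_i$. Solving the loop in each coordinate gives

$$
\|x_k-x_k^\star\|^2=\frac1d\sum_{i=1}^d\big(p_k(\lambda_i)^\top u_i\big)^2,
$$

where $p_k(\lambda)^\top$ is row $k$ of $S_\lambda[\,B\ \ {-F}\,]$. This is a vector polynomial of degree less than $K$.

Let $\phi(\lambda)\in\mathbb R^K$ list the first $K$ orthonormal polynomials of $\nu$. Put $v_i=\phi(\lambda_i)\otimes u_i$ and $M=\frac1d\sum_iv_iv_i^\top$, so that $\mathbb EM=I$. If $a_k$ lists the coefficients of $p_k$ in the basis $\phi$, then

$$
\|x_k-x_k^\star\|^2=a_k^\top Ma_k,\qquad \|a_k\|^2=\int\|p_k\|^2d\nu\ \ge\ \bar E_{kk}.
$$

By (7), the conclusion holds on the event $M\succeq(1-\varepsilon)I$. This event does not involve $B$ or $C$.

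*Step 4: probability of the event.* The Poisson density is at least $\frac{1-q}{1+q}=\kappa^{-1/2}$. Hence $\nu$ dominates $\kappa^{-1/2}$ times the arcsine law on $[\mu,L]$, whose orthonormal polynomials are bounded there by $\sqrt2$. For $\lambda\in[\mu,L]$, it follows that

$$
\|\phi(\lambda)\|^2=\max_{\deg p<K}\frac{p(\lambda)^2}{\int p^2d\nu}\le2K\sqrt\kappa .
$$

Also, $\mathbb E\|\phi(\lambda_1)\|^2=K$ and $\mathbb E\|u_1\|^4\le8K^2$. Therefore

$$
\mathbb E\|M-I\|_F^2\le\frac{\mathbb E\|v_1\|^4}d\le\frac{16\sqrt\kappa\,K^4}d\le\varepsilon^3 .
$$

By Markov's inequality, the event has probability at least $1-\varepsilon$. Taking expectations and letting $\varepsilon\to0$ gives (2). ∎

Because (2) holds for every $K$, an algorithm with finite errors satisfies

$$
\limsup_{k\to\infty}\ \mathcal E_k/\sigma_k^2(r)\ \ge\ 1-r/\chi. \tag{8}
$$

A lower bound at each individual time is impossible. For a drift of period $n\ge2$, an algorithm can read $b_0,\dots,b_{n-1}$ by querying the origin. It can then devote all later gradients to one preselected time $k$ and reach error $O(q^{2k})$ there.

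**Remark 1 (Exploration and hindsight).** Suppose the queries are not scored, and the algorithm announces estimates $\hat x_0,\dots,\hat x_{K-1}$ after seeing all $K$ gradients. Then (2) still holds, with its right side multiplied by $q^2$.

To see this, continue the proof of Lemma 2 through the estimates. This gives $\hat x=Dg+B'\xi$ with $2K$ Gaussian vectors, so $R_\lambda=I+\lambda DS_\lambda$ replaces $S_\lambda$ in $\bar E$. Each maximal minor of $[\,T^{1/2}\ \ R_\lambda F\,]$ has the form

$$
\det(Z_1+\lambda DS_\lambda Z_2)=\det\begin{pmatrix}I-\lambda C&-\lambda Z_2\\ D&Z_1\end{pmatrix}
$$

with constant $Z_1,Z_2$, and so has degree at most $K$ in $\lambda$. Multiplying these minors by $z^K$ in Step 1 gives $\det(T+\bar E)\ge q^{2K}\det(T+\Sigma)$. Step 2 with $T=\Theta$ yields the constant $q^2(1+r)-r=q^2(1-r/\chi)$. Steps 3 and 4 apply with $K+1$ polynomials, $u_i\in\mathbb R^{3K}$, and a larger $d$. □

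## V. Controller Design via Kalman Prediction

Fix the benchmark parameters $r>\chi$ and $s\ge0$, and a momentum parameter $t\in(\chi,r]$. Set

$$
\alpha:=\frac1{\sqrt{\mu L}},\qquad \gamma:=\frac{1+r}{1+t}\ge1,\qquad H_\gamma:=\gamma G(I+\gamma G)^{-1}.
$$

Thus $H_\gamma$ is the benchmark predictor with its gains multiplied by $\gamma$, and $H_1=H$. The algorithm is

$$
v=H_\gamma(v-\alpha g),\qquad x=v+t\,H_\gamma v. \tag{9}
$$

The first copy of the predictor is fed gradient steps, and the second supplies momentum. The algorithm is strictly causal and does not depend on the horizon or the dimension. If the drift has a state-space model, each copy is a Kalman filter of the same order.

The idea is that each real eigenvalue of $A$ turns the closed loop into a combination of two predictors with conjugate complex gains, to which Lemma 1 applies.

**Lemma 3 (Closed-loop estimate).** Let $\lambda\in[\mu,L]$ and $\ell=\alpha\lambda$. For algorithm (9) and all $k$,

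$$
[S_\lambda\Sigma S_\lambda^\top]_{kk}+s\,\frac{\gamma-1+\gamma\ell}{\gamma(1+r)\ell}\,\big[(S_\lambda-I)(S_\lambda-I)^\top\big]_{kk}\ \le\ \frac t{t-\chi}\,\sigma_k^2(r,s). \tag{10}
$$

*Proof.* The first equation in (9) gives $v=-\alpha\gamma Gg$. Hence $C=-\alpha\gamma G\,\big(I+(1+t)\gamma G\big)(I+\gamma G)^{-1}$, and

$$
I-\lambda C=\big[I+\gamma(1+\ell)G+\gamma^2(1+t)\ell\,G^2\big](I+\gamma G)^{-1}.
$$

Since $\ell\in[\kappa^{-1/2},\kappa^{1/2}]$, we have $(1+\ell)^2/(4\ell)\le1+\chi<1+t$. The bracket therefore equals $(I+\beta G)(I+\bar\beta G)$ for a nonreal $\beta$ with

$$
2\operatorname{Re}\beta=\gamma(1+\ell),\qquad |\beta|^2=\gamma^2(1+t)\ell=\gamma(1+r)\ell .
$$

These relations give $|\beta-\gamma|^2=\gamma^2t\ell$ and $(\operatorname{Im}\beta)^2\ge\gamma^2(t-\chi)\ell$.

Take $X$, $Y$ and $W$ from Lemma 1. Partial fractions and $X=I-\beta Y$ yield

$$
S_\lambda=\frac{\operatorname{Im}[(\beta-\gamma)X]}{\operatorname{Im}\beta},\qquad S_\lambda-I=-\frac{\operatorname{Im}[(\beta-\gamma)\beta Y]}{\operatorname{Im}\beta}.
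$$

For a complex row $a$ and a real matrix $Z\succeq0$, we have $(\operatorname{Im}a)Z(\operatorname{Im}a)^\top\le aZa^*$. Consequently,

$$
[S_\lambda\Sigma S_\lambda^\top]_{kk}\le\frac t{t-\chi}[X\Sigma X^*]_{kk},\qquad
\big[(S_\lambda-I)(S_\lambda-I)^\top\big]_{kk}\le\frac{t\,|\beta|^2}{t-\chi}[YY^*]_{kk}.
$$

Finally, $V=(1+r)P+sI$ gives

$$
W=(\gamma-1)V+\gamma\ell sI\ \succeq\ s(\gamma-1+\gamma\ell)I .
$$

Combining the last two displays with Lemma 1 proves (10). ∎

### A. Case: exact gradients

**Theorem 2 (Matching algorithm).** Let Assumptions 1 and 2 hold, let $r>\chi$, and let $H$ be the benchmark predictor with $s=0$. The algorithm

$$
v=H(v-\alpha g),\qquad x=v+rHv \tag{11}
$$

satisfies $\mathcal E_k\le\sigma_k^2(r)/(1-\chi/r)$ for all $k$.

*Proof.* This is (9) with $t=r$ and $\gamma=1$. Combine (4) and (10). ∎

For a constant drift and $r\downarrow\chi$, the transfer function of (11) tends to

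$$
-\frac4{(\sqrt L+\sqrt\mu)^2}\cdot\frac z{(z-1)(z-q^2)},
$$

which is Polyak's heavy-ball method [16]. Thus (11) extends that method to every drift covariance.

### B. Case: noisy gradients

Noise amplification is one reason given in [1] for avoiding acceleration. Suppose the oracle returns $g_k=\nabla f_k(x_k)+\eta_k$, where the $\eta_k\sim\mathcal N(0,\varsigma^2I/d)$ are independent of each other and of the drift. Even if $A=\mu I$ were known, a gradient would then measure the minimizer only up to noise of variance $s=\varsigma^2/\mu^2$. It suffices to add this noise to the benchmark.

**Theorem 3 (Noisy gradients).** Let Assumptions 1 and 2 hold. With the noisy oracle, algorithm (9) with $r=3\chi$, $t=2\chi$ and $s=\varsigma^2/\mu^2$ satisfies $\mathcal E_k\le\frac92\,\sigma_k^2(3\chi,s)$ for all $k$.

*Proof.* Along an eigenvector, the error is $-S_\lambda x^\star+\lambda^{-1}(S_\lambda-I)\eta$. Since $\varsigma^2/\lambda^2=s/(\kappa\ell^2)$,

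$$
\mathcal E_k=\max_\lambda\Big\{[S_\lambda\Sigma S_\lambda^\top]_{kk}+\frac s{\kappa\ell^2}\big[(S_\lambda-I)(S_\lambda-I)^\top\big]_{kk}\Big\}.
$$

Here $t/(t-\chi)=2$. By (10), it suffices to show that $1+r\le\frac94\kappa\ell\,(1-\gamma^{-1}+\ell)$. The right side is smallest at $\ell=\kappa^{-1/2}$. Using $\sqrt\kappa\ge1+4\chi$, its value there is

$$
\frac94\Big(\frac{\chi\sqrt\kappa}{1+3\chi}+1\Big)\ \ge\ \frac94\cdot\frac{(1+2\chi)^2}{1+3\chi}\ \ge\ 1+3\chi. \qquad ∎
$$

### C. Case: a single predictor

One copy of the predictor gives a non-accelerated guarantee.

**Proposition 1.** Let Assumptions 1 and 2 hold, with exact gradients. Set $r=\frac{(\kappa-1)^2}{4\kappa}$, $s=0$, and $\alpha'=\frac{\mu+L}{2\mu L}$. The algorithm $x=H(x-\alpha'g)$ satisfies $\mathcal E_k\le\sigma_k^2(r)$ for all $k$.

*Proof.* Here $C=-\alpha'G$, so $S_\lambda=X$ with the real gain $\beta=\alpha'\lambda$. Moreover, $W=[(2\beta-1)(1+r)-\beta^2]P$. The bracket is concave in $\lambda$ and vanishes at $\mu$ and $L$. Hence $W\succeq0$, and Lemma 1 with (4) gives the claim. ∎

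## VI. Consequences for Specific Drifts

### A. Case: finitely many modes

Let $m$ be a real monic polynomial of degree $n$, and consider the trajectories $x^\star$ that solve the recurrence with characteristic polynomial $m$. An algorithm has *dimension-free rate* $\varrho$ if there is a constant $M_0$ such that

$$
\mathbb E\|x_k-x_k^\star\|^2\le M_0\,\varrho^{2k}\sum_{j<n}\|x_j^\star\|^2
$$

for all $k$, all $d$, all admissible $A$, and all such trajectories. The expectation is over the seed only.

**Corollary 1.** Suppose all roots of $m$ lie on or outside the unit circle and $q\,|m(0)|<1$. The infimum of the dimension-free rates of all algorithms is $(q\,|m(0)|)^{1/n}$. It is approached by LTI algorithms with $2n$ states per coordinate. In particular, it equals $q^{1/n}$ when all roots lie on the circle.

*Proof.* Write the scalar solutions as $c_k=h_k^\top\zeta$ with $h_k=(\Phi^\top)^kh_0$ for $k\in\mathbb Z$. Here $(\Phi,h_0^\top)$ is observable and $\Phi$ has characteristic polynomial $m$. For $r$ near $\chi$, define

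$$
\rho:=\Big(\frac{r\,m(0)^2}{1+r}\Big)^{1/(2n)}<1,\qquad Q_k:=\sum_{j=-\infty}^{k-1}\rho^{-2j}h_jh_j^\top .
$$

The series converges because $h_j$ grows at most polynomially as $j\to-\infty$, and $Q_k\succ0$ by observability. We have both $Q_{k+1}=\rho^{-2}\Phi^\top Q_k\Phi$ and $Q_{k+1}=Q_k+\rho^{-2k}h_kh_k^\top$. Comparing determinants gives

$$
1+1/r=1+\rho^{-2k}\,h_k^\top Q_k^{-1}h_k .
$$

Take $\zeta\sim\mathcal N(0,Q_0^{-1})$. By induction, $Q_k$ is the inverse covariance of $\zeta$ given $y_0,\dots,y_{k-1}$, and

$$
\sigma_k^2(r)=\rho^{2k}/r,\qquad \theta_k=\rho^{2k}.
$$

An algorithm with dimension-free rate $\varrho$ has $\mathcal E_k=O(\varrho^{2k})$ for this drift. For $r<\chi$, (8) then forces $\varrho\ge\rho$.

For $r>\chi$, use (11). The state $\Phi^k\zeta$ has prediction covariance $\rho^{2k}Q_0^{-1}$, so the Kalman gain is constant and (11) is LTI. Along an eigenvector, the error is $a^\top\zeta$ for a vector $a$ with $a^\top Q_0^{-1}a\le\rho^{2k}/(r-\chi)$, by (10). By the Cauchy–Schwarz inequality, its square is at most $\rho^{2k}\,\zeta^\top Q_0\zeta/(r-\chi)$ for every deterministic $\zeta$. Summing over eigenvectors and using observability gives the dimension-free rate $\rho$. Now let $r\to\chi$ from each side. ∎

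For roots on the unit circle, the same construction in Proposition 1 gives a filter with denominator $m(z)$ and rate $\big(\frac r{1+r}\big)^{1/(2n)}=\rho_{\rm TV}$. The minimal-order bound of [1], attained there for models with $n\le3$, is therefore attained for every $n$.

### B. Case: stationary drift

Let $c$ be stationary, and let $w(\omega)\,d\omega/2\pi$ be the absolutely continuous part of its spectral measure. Define

$$
\mathcal I(\theta):=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{w(\omega)}\theta\Big)d\omega,\qquad \Pi(\theta):=\theta\big(e^{\mathcal I(\theta)}-1\big).
$$

Szegő's theorem [17, Ch. 2] states that the $K$th root of the $K\times K$ Toeplitz determinant of a finite positive measure tends to the geometric mean of its absolutely continuous density. Thus $\frac1K\log\det(I+\Sigma/\theta)\to\mathcal I(\theta)$ for every $\theta>0$.

**Lemma 4 (Steady state).** The sequence $\sigma_k^2(r,s)$ is nonincreasing. If $s>0$, its limit satisfies $\sigma_\infty^2=\Pi(r\sigma_\infty^2+s)$. If $s=0$, the limit $\sigma_\infty^2(r)$ is zero when $w=0$ almost everywhere, and otherwise is the unique positive solution of

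$$
\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{w(\omega)}{r\sigma^2}\Big)d\omega=\log\Big(1+\frac1r\Big). \tag{12}
$$

*Proof.* Suppose $\theta_0\ge\dots\ge\theta_k$. When predicting $c_{k+1}$, discard $y_0$ and raise the noise variance of each remaining $y_j$ to $\theta_{j-1}$. The error does not decrease, and by stationarity it becomes $\sigma_k^2$. By induction, $\sigma_k^2$ and $\theta_k$ are nonincreasing, with limits $\sigma_\infty^2$ and $\theta_\infty$.

By (5),

$$
D_K:=\frac1K\log\det(I+\Theta^{-1}\Sigma)=\frac1K\sum_{k<K}\log\Big(1+\frac{\sigma_k^2}{\theta_k}\Big).
$$

The determinant is affine in each $1/\theta_k$, with nonnegative coefficients. It is therefore nonincreasing in each $\theta_k$, and altering finitely many of them changes it by a factor bounded uniformly in $K$. Hence $\liminf D_K\ge\mathcal I(\theta)$ for every $\theta>\theta_\infty$.

If $\theta_\infty>0$, then also $\limsup D_K\le\mathcal I(\theta_\infty)$. It follows that $\log(1+\sigma_\infty^2/\theta_\infty)=\mathcal I(\theta_\infty)$, which is $\sigma_\infty^2=\Pi(\theta_\infty)$. For $s=0$ this is (12), and it requires $w\ne0$ on a set of positive measure. In that case $\mathcal I$ is strictly decreasing, so the solution is unique.

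If $\theta_\infty=0$, then $s=0$ and $D_K=\log(1+1/r)$. Thus $\mathcal I$ is bounded, which forces $w=0$ almost everywhere. ∎

Taking $r=0$ shows that $\Pi(s)$ is the classical prediction error in white noise of variance $s$. In particular, $\Pi$ is nondecreasing.

**Corollary 2.** Let Assumptions 1 and 2 hold, with a stationary drift. For exact gradients,

$$
\sup_{0<r<\chi}\Big(1-\frac r\chi\Big)\sigma_\infty^2(r)\ \le\ J\ \le\ \inf_{r>\chi}\Big(1-\frac\chi r\Big)^{-1}\sigma_\infty^2(r). \tag{13}
$$

For the noisy oracle of Section V-B, with $s=\varsigma^2/\mu^2>0$,

$$
\max\big\{\tfrac12\sigma_\infty^2(\chi/2),\ \Pi(s)\big\}\ \le\ J\ \le\ \max\big\{\tfrac92\sigma_\infty^2(6\chi),\ 9\,\Pi(s)\big\}. \tag{14}
$$

*Proof.* Inequality (13) follows from (8) and Theorem 2. An algorithm with exact gradients can simulate the noise, which gives the first lower bound in (14). For the second, take $A=\mu I$. Then $x_k$ depends only on the seed and the past measurements $x_j-g_j/\mu=x_j^\star-\eta_j/\mu$. Hence $\mathcal E_k\ge\sigma_k^2(0,s)\ge\Pi(s)$.

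By Theorem 3 and Lemma 4, $J\le\frac92\sigma^2$, where $\sigma^2=\Pi(3\chi\sigma^2+s)$. If $s\le3\chi\sigma^2$, then $\sigma^2\le\Pi(6\chi\sigma^2)$. This says that $\mathcal I(6\chi\sigma^2)\ge\log(1+\frac1{6\chi})$, so $\sigma^2\le\sigma_\infty^2(6\chi)$ by (12). Otherwise $\sigma^2\le\Pi(2s)\le2\Pi(s)$, because $\Pi(\theta)/\theta$ is nonincreasing. ∎

By (14), a single algorithm attains the accelerated dependence on $\kappa$ and stays within a factor of nine of the noise floor. We finish with two examples for exact gradients.

**Example 2 (Band-limited drift).** Let $w=1/\delta$ on a symmetric set of measure $2\pi\delta$, and $w=0$ elsewhere. Then (12) gives

$$
\sigma_\infty^2(r)=\frac1{r\delta\,\big[(1+1/r)^{1/\delta}-1\big]}.
$$

Fix $\kappa$, and in (13) let $\delta\to0$ and then $r\to\chi$. We obtain $J=q^{(2+o(1))/\delta}$. For $\delta<1$, this drift is perfectly predictable from its infinite past, yet $J>0$. The bandwidth enters the exponent just as the number of modes does in Corollary 1. □

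**Example 3 (Finite smoothness).** Let $w(\omega)=h^{2p-1}(h^2+\omega^2)^{-p}$ with $p>\frac12$, where $h$ plays the role of a sampling period. For $h\le\Omega\le1$, rescaling the integral gives $\mathcal I(h^{2p-1}\Omega^{-2p})\asymp\Omega$, with constants depending only on $p$. Suppose $\kappa$ is large and $h\sqrt\kappa$ is small. Then (12) gives $\sigma_\infty^2(r)\asymp(hr)^{2p-1}$ for $r\in\{\chi/2,2\chi\}$, so $J\asymp(h\sqrt\kappa)^{2p-1}$. □

## VII. Conclusions

For quadratics with a fixed unknown Hessian in high dimension, gradient-based tracking of a Gaussian drift is as hard as Kalman prediction at noise-to-signal ratio $\chi$, in the sense of (2) and (3). The slowdown with the number of modes identified in [1] is one instance of this equivalence, and it persists for nonlinear, time-varying and randomized algorithms. The bounds give sharp exponents for finitely many modes and for narrow bands, and sharp orders for power-law spectra. They do not give the exact minimax constant. Other questions left open here are whether a dimension linear in the horizon suffices in Theorem 1, and what the lower bound is for noisy gradients under nonstationary drift.

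## References

[1] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512, 2025.

[2] N. Bastianello, R. Carli, and S. Zampieri, "Internal model-based online optimization," *IEEE Trans. Automatic Control*, vol. 69, no. 1, pp. 689–696, 2024.

[3] A. X. Wu, I. R. Petersen, and I. Shames, "A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking," arXiv:2508.21335, 2025.

[4] B. Van Scoy and G. Bianchin, "Convex synthesis of first-order methods for time-varying smooth strongly convex optimization," arXiv:2604.09926, 2026.

[5] U. Casti and S. Zampieri, "Stochastic models for online optimization," arXiv:2411.19056, 2024.

[6] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

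[7] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[9] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

[10] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," in *Proc. IEEE FOCS*, 2023.

[11] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[12] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Engineering*, vol. 86, pp. 51–60, 1964.

[13] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[14] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I," *IEEE Trans. Information Theory*, vol. 12, no. 2, pp. 172–182, 1966.

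[15] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Automatic Control*, vol. 52, no. 8, pp. 1391–1403, 2007.

[16] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, no. 5, pp. 1–17, 1964.

[17] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, 2005.
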